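\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\def\x{\mathbf x}
\def\u{\mathbf u}
\def\X{\mathbf X}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbf P}
\def\D{\mathbf D}
\newcommand{\Omg}{\mathbf{\Omega}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\CN}{\mathcal{C}_{\mathcal N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Tight Frame Analysis Operators for Total Variation Modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained analysis operator learning searches among uniformly normalised tight frames (UNTFs). The finite difference operator, whose $\ell_1$ penalty is the total variation (TV), lies outside this set. We ask how closely the $\ell_1$ penalty of a UNTF can reproduce TV, and determine the answer up to constant factors. For $N\times N$ images the least possible distortion is of order $(\log N)^{3/4}(\log\log N)^{1/2}$. This order is reached at every redundancy bounded away from one, and no redundancy improves it. Haar wavelets, which lose a factor $\log N$, are therefore not optimal. An optimal operator uses directional atoms with the same aspect ratio, about $\sqrt{\log N}/\log\log N$, at all scales. The matching lower bound holds already for binary images with a single, slightly rough edge. The two bounds also give the worst-case optimal value of the learning problem, relative to the TV of the training set. Images are the critical case: the least distortion is of order $\sqrt N$ for one-dimensional signals, and is bounded in three or more dimensions.
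\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{piecewise} constant image has many pixels but few transitions. Two families of regularisers exploit this fact. One penalises the differences between neighbouring pixels. The other penalises the coefficients of the image in a basis or a tight frame. The first measures the length of the edges directly, while the second comes with a perfectly conditioned transform. It is natural to ask whether one operator can do both. This paper computes how much must be lost in the attempt.

\subsection{Analysis Models and Total Variation}
In the cosparse analysis model \cite{Nam}, a signal $\x\in\R^n$ is described by an operator $\Omg\in\R^{a\times n}$ for which $\Omg\x$ has many zeros, and $\|\Omg\x\|_1$ serves as a regulariser. The standard example is the finite difference (FD) operator. Its penalty is the anisotropic form of the total variation \cite{ROF},
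\[
\TV(\x)=\sum_{p\sim q}|\x(p)-\x(q)|,
\]
where the sum runs over unordered pairs of adjacent grid points.

\subsection{Learning under a Tight Frame Constraint}
Yaghoobi, Nam, Gribonval and Davies \cite{YNGD} learn $\Omg$ from training signals $\X\in\R^{n\times l}$ by minimising $\|\Omg\X\|_1$ over UNTFs. With FD in mind, they extend the constraint to operators that annihilate constant images. On a piecewise constant phantom they obtain many rows resembling differences. FD itself is still not admissible, so their baseline is an overcomplete Haar operator, which the learned operator beats.

These observations leave open what the constraint set is able to express. Does it contain an operator whose penalty is equivalent to TV, uniformly in the image size? If not, is Haar essentially the best substitute? We show that both answers are negative.

\subsection{Contributions}
\begin{enumerate}
\item We prove that every UNTF, however redundant, distorts the TV of $N\times N$ images by at least a constant times $(\log N)^{3/4}(\log\log N)^{1/2}$.
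\item We construct a UNTF attaining this order with any prescribed number $a\ge(1+\varepsilon)n$ of rows. This includes the redundancy two used for images in \cite{YNGD}.
\item We deduce the worst-case optimal value of the learning problem, and give the corresponding orders in all other dimensions.
\end{enumerate}

\subsection{Related Work}
The closest upper bound comes from wavelets. Cohen \textit{et al.} \cite{CDPX,CDDD} showed that the wavelet coefficients of a planar function of bounded variation lie in weak $\ell_1$; Needell and Ward \cite{NW} use the discrete version. In $\ell_1$ itself the loss is $\log N$. The closest lower bound is Kislyakov's theorem \cite{Kis} that the planar Sobolev embedding is not absolutely summing. His Fourier method, discretised by Naor and Schechtman \cite{NS} for a different embedding problem, leads to the order $\sqrt{\log N}$. We know of no earlier improvement of either order, and our answer lies strictly between them. Cai \textit{et al.} \cite{CDOS} approximate TV by \emph{weighted} framelet penalties. The objective of \cite{YNGD} has no weights, and this is the source of the obstruction studied here.

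Several of our tools are borrowed. The frequency windows are those of curvelets \cite{CD}, with a fixed aspect ratio in place of parabolic scaling, and are sampled by wrapping \cite{CDDY}. The square summability of the deviations of a curve from its chords is an elementary form of an idea of Jones \cite{Jones}. Row norms are equalised by a variant of spectral tetris \cite{CFMWZ}. Averaging over random test functions is a classical way to obtain lower bounds for general orthogonal systems \cite{Ol}.

\subsection{Notation and Terminology}
Signals live on the grid $\{0,\dots,N-1\}^d$, with $N=2^J$ and $n=N^d$. The orthogonal projection onto signals of mean zero is $\P$. We call $\Ps$ a \emph{tight frame} if $\Ps^T\Ps=\P$. Its rows $\psi_i$ then have norm at most one. The \emph{redundancy} of a frame with $a$ rows is $\rho=a/(n-1)$. For matrices, $\|\cdot\|_1$ is the entrywise norm. Logarithms are in base two.

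We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These depend only on $d$, and also on $\varepsilon$ in statements involving $\varepsilon$. Throughout, $N$ is assumed to exceed a constant of the same kind. The Fourier transform is $\hat f(\xi)=\int f(z)e^{-\mathrm i\xi\cdot z}dz$. We use Khintchine's inequality $\E|\sum_i\sigma_ic_i|\gtrsim(\sum_i c_i^2)^{1/2}$ for independent uniform signs $\sigma_i$.

\subsection{Organisation of the Paper}
Section~\ref{sec:form} formulates the problem and states the results. Section~\ref{sec:constr} constructs the operators and derives the main theorem from two estimates. Section~\ref{sec:concl} concludes. The two estimates are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Total Variation Distortion Formulation}\label{sec:form}

The admissible set of \cite{YNGD}, with the constants as null space, is
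\[
\CN(a)=\{\Omg\in\R^{a\times n}:\ \Omg^T\Omg=\P,\ \ \|\omega_i\|_2=\rho^{-1/2}\ \text{for every row }\omega_i\}.
\]
The value of the common row norm is forced by taking traces. A regularisation parameter absorbs any overall factor in a penalty, so we compare penalties up to scale.

\begin{definition}[Distortion]
Let $L_+(\Omg)$ and $L_-(\Omg)$ be the maximum and minimum of $\|\Omg\x\|_1/\TV(\x)$ over non-constant $\x$. The \emph{distortion} of $\Omg$ is $\kappa(\Omg)=L_+(\Omg)/L_-(\Omg)$.
\end{definition}

For example, a minimiser of $\|\Omg\x\|_1$ over any set of signals minimises TV over that set up to the factor $\kappa(\Omg)$.

The denominator is easy to control. If $\x$ is standard Gaussian noise and $\Ps$ is a tight frame, then $\E\|\Ps\x\|_1\le\sum_i\|\psi_i\|_2\le(n-1)\sqrt\rho$, whereas $\E\TV(\x)\gtrsim n$. Hence
\begin{equation}\label{eq:Lminus}
L_-(\Ps)\lesssim\sqrt\rho .
\end{equation}

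\subsection{Candidate Operators}

\subsubsection{Repeated differences are not admissible}
A small multiple of FD can be completed to a tight frame. Replace each FD row by $R$ copies divided by $\sqrt R$. This preserves tightness and multiplies the FD part of the penalty by $\sqrt R$, so the distortion tends to one as $R\to\infty$. However, the row norms become unequal and the redundancy is unbounded.

\subsubsection{Haar wavelets lose a logarithm}
Let $\Ps$ be the orthonormal Haar basis without its constant element. By the discrete Poincar\'e inequality, a coefficient on a dyadic cube of side $h$ is $\lesssim h^{1-d/2}$ times the TV inside that cube. Therefore
\begin{equation}\label{eq:haar}
\|\Ps\x\|_1\lesssim\sum_{h=2,4,\dots,N}h^{1-d/2}\,\TV(\x).
\end{equation}
For $d=2$ the factor is $\log N$. This order is attained by a straight vertical edge at $\lfloor N/3\rfloor$, which has TV equal to $N$ and costs at least $N/4$ at every scale $h\ge4$.

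\subsection{The Optimal Distortion}
Define
\[
K_d(N)=\begin{cases}
\sqrt N,& d=1,\\
(\log N)^{3/4}(\log\log N)^{1/2},& d=2,\\
1,& d\ge3.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $a$, every $\Omg\in\CN(a)$ has $\kappa(\Omg)\gtrsim K_d(N)$. Conversely, fix $\varepsilon>0$. For every integer $a\ge(1+\varepsilon)n$ there is $\Omg\in\CN(a)$ such that, for all $\x$,
\begin{equation}\label{eq:twosided}
\sqrt\rho\,\TV(\x)\lesssim\|\Omg\x\|_1\lesssim\sqrt\rho\,K_d(N)\TV(\x).
\end{equation}
Thus $\min_{\Omg\in\CN(a)}\kappa(\Omg)\asymp K_d(N)$, uniformly in $a\ge(1+\varepsilon)n$.
\end{theorem}

\begin{corollary}\label{cor:learn}
Let $d=2$ and $a\ge(1+\varepsilon)n$. Every training set $\X=[\x_j]$ satisfies
\[
\min_{\Omg\in\CN(a)}\|\Omg\X\|_1\lesssim\sqrt\rho\,K_2(N)\sum_j\TV(\x_j).
\]
There is a training set of binary images, not all constant, for which the reverse inequality holds for all $a$.
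\end{corollary}

The case $d=2$ rests on the next two theorems. To treat all row norms at once, put
\[
W_\Ps(\x)=\sum_i\|\psi_i\|_2\,|\ip{\psi_i}{\x}|.
\]
For a tight frame $W_\Ps(\x)\le\|\Ps\x\|_1$, and for $\Omg\in\CN(a)$ we have $\|\Omg\x\|_1=\sqrt\rho\,W_\Omg(\x)$.

\begin{theorem}\label{thm:lower}
Let $d=2$. There is a random binary image $\x$, with at most one transition in each column, such that $\E\TV(\x)\lesssim N$ and
\[
\E\,W_\Ps(\x)\gtrsim N K_2(N)\quad\text{for every tight frame }\Ps .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $d=2$. There is a tight frame $\Ps$ with at most $3n$ rows such that $\|\Ps\x\|_1\lesssim K_2(N)\TV(\x)$ for all $\x$.
\end{theorem}

\begin{remark}
These two theorems do not assume equal row norms. They show that $K_2(N)$ is the order of the best constant in an inequality $\|\Ps\x\|_1\le K\TV(\x)$, over all tight frames. By \eqref{eq:Lminus}, every tight frame has distortion $\gtrsim K_2(N)/\sqrt\rho$. At bounded redundancy, dropping the row norm constraint therefore does not change the order.
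\end{remark}

\begin{remark}
The following informal calculation explains the rate. An edge of length $O(N)$ can turn by an angle $\beta\asymp J^{-1/2}$ at each of the $J$ scales, since turning affects length only to second order. Atoms of aspect ratio $A$ pay $A^{-1/2}$, per scale and per unit length, for following the edge. They pay a further $\beta\sqrt A\log A$ for its turns. The two costs balance at $A\asymp\sqrt J/\log J$, and their sum over the scales is then of order $K_2(N)$.
\end{remark}

\section{Construction of the Analysis Operators}\label{sec:constr}

We first define the frame of Theorem~\ref{thm:upper}. We then show how to turn such a frame into an admissible operator.

\subsection{A Directional Tight Frame}\label{sec:frame}
Let $d=2$ and let $A\ge4$ be a power of two with $A\asymp\sqrt J/\log J$. Fix a smooth even function $\chi:\R\to[0,1]$, supported in $(-1,1)$ and equal to one near zero, with $\chi(t)^2+\chi(t-1)^2=1$ on $[0,1]$.

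For $0\le k<A$, let $\nu_k=(\cos(\pi k/A),\sin(\pi k/A))$ and let $e_k$ be a unit vector orthogonal to $\nu_k$. Let $\alpha_k(\xi)\in[0,\pi/2]$ be the angle between $\xi$ and the line $\R\nu_k$. For $r=1,2,4,\dots,N/A$ define
\[
w_{r,k}(\xi)=\chi\big(\log(4r|\xi|)\big)\,\chi\big(A\alpha_k(\xi)/\pi\big),\qquad w_{r,k}(0)=0 .
\]
Let $w_{\rm hi}(\xi)$ equal $\chi(\log(2|\xi|))$ for $0<|\xi|\le1/2$, one for $|\xi|\ge1/2$, and zero at the origin. Define $w_{\rm lo}\ge0$ by
\begin{equation}\label{eq:partition}
w_{\rm hi}^2+\sum_{r,k}w_{r,k}^2+w_{\rm lo}^2=1 .
\end{equation}
It vanishes for $|\xi|\ge A/(4N)$.

Let $\Xi=(2\pi/N)\Z^2\cap[-\pi,\pi)^2$ and $\hat\x(\xi)=\sum_p\x(p)e^{-\mathrm i\xi\cdot p}$. For a window $w$ put
\[
(T_w\x)(p)=N^{-2}\sum_{\xi\in\Xi}w(\xi)\hat\x(\xi)e^{\mathrm i\xi\cdot p}.
\]
Let $\mathcal L_{r,k}=rA\Z\times r\Z$ if $|e_{k,1}|\ge|e_{k,2}|$, and $\mathcal L_{r,k}=r\Z\times rA\Z$ otherwise. The entries of $\Ps\x$ are the following real numbers:
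\begin{enumerate}
\item $(T_{w_{\rm hi}}\x)(p)$, for all pixels $p$;
\item $r\sqrt A\,(T_{w_{r,k}}\x)(p)$, for all $r$, $k$ and $p\in\mathcal L_{r,k}\cap[0,N)^2$;
\item the coefficients of $\x$ in the real orthonormal Fourier basis at frequencies $0<|\xi|<A/(4N)$, multiplied by $w_{\rm lo}(\xi)$.
\end{enumerate}

\begin{lem}\label{lem:tight}
$\Ps$ is a tight frame with at most $3n$ rows. Each $\mathcal L_{r,k}$ has a basis $g_1,g_2$ with $|g_i\cdot\xi|\le5/2$ on the support of $w_{r,k}$.
\end{lem}
\begin{IEEEproof}
The number of rows is at most $n+4n/3+O(A^2)\le 3n$. Suppose that $|e_{k,1}|\ge|e_{k,2}|$; the other case is symmetric. Take $g_1=(0,r)$ and $g_2=r(A,m)$, where $m$ is an integer nearest to $Ae_{k,2}/e_{k,1}$. On the support of $w_{r,k}$ we have $|\xi|\le1/(2r)$ and $|e_k\cdot\xi|\le\pi/(2rA)$. Hence $|g_1\cdot\xi|\le1/2$ and $|g_2\cdot\xi|\le\pi/\sqrt2+1/4<5/2$.

Since $5<2\pi$, distinct frequencies of $\Xi$ in this support define distinct characters of the group $\mathcal L_{r,k}/N\Z^2$, which has $N^2/(r^2A)$ elements. By orthogonality of characters, the squares of the entries with index $(r,k)$ sum to $N^{-2}\sum_{\Xi}w_{r,k}^2|\hat\x|^2$. Now \eqref{eq:partition} gives $\|\Ps\x\|_2=\|\P\x\|_2$.
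\end{IEEEproof}

\subsection{Enforcing the UNTF Constraint}

\begin{proposition}\label{prop:convert}
Fix $d$ and $\varepsilon>0$. There is a power of two $m=m(d,\varepsilon)$ with the following property. Suppose that the grid of side $N/m$, with $n'=n/m^d$ points, carries a tight frame $\Ps_0$ with at most $3n'$ rows and $\|\Ps_0\x\|_1\le K\TV(\x)$, where $K\ge1$. Then for every $a\ge(1+\varepsilon)n$ there is $\Omg\in\CN(a)$, on the grid of side $N$, with
\[
\sqrt\rho\,\TV(\x)\lesssim\|\Omg\x\|_1\lesssim\sqrt\rho\,K\TV(\x).
\]
\end{proposition}
\begin{IEEEproof}
Put $k_0=\lceil2/\varepsilon\rceil$ and choose $m$ with $m^d-1\ge(d+3)k_0$.

\emph{Step 1: adding differences.} Let $\D$ be the periodic FD operator on the small grid. A wrap-around difference is at most the variation along its line, so $\TV(\x)\le\|\D\x\|_1\le2\TV(\x)$. The matrix $\D^T\D$ is a circular convolution whose kernel has $\ell_1$ norm $4d$. By the binomial series, $\mathbf M=(\mathbf I-\D^T\D/(8d))^{1/2}$ is a circular convolution whose kernel has $\ell_1$ norm at most two. Hence $\TV(\mathbf M\x)\le4\TV(\x)$.

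Stack $\D/\sqrt{8d}$ and $\Ps_0\mathbf M$ to form $\Ps_1$. Then $\Ps_1^T\Ps_1=\D^T\D/(8d)+\mathbf M\P\mathbf M=\P$, there are at most $(d+3)n'$ rows, and
\begin{equation}\label{eq:sandwich}
\TV(\x)\lesssim W_{\Ps_1}(\x)\le\|\Ps_1\x\|_1\lesssim K\TV(\x).
\end{equation}

\emph{Step 2: lowering the redundancy.} Divide the large grid into cubes of side $m$. On each cube choose an orthonormal basis containing the positive constant vector. Let $\mathbf G\x$ list the coefficients on the constant vectors, viewed as a signal on the small grid, and let $\mathbf H\x$ list the others. Then
\[
\TV(\x)\asymp\|\mathbf H\x\|_1+\TV(\mathbf G\x).
\]
For $\lesssim$, apply the triangle inequality to $\x=\mathbf H^T\mathbf H\x+\mathbf G^T\mathbf G\x$. For $\gtrsim$, note that each entry of $\mathbf H\x$, and each difference of adjacent entries of $\mathbf G\x$, is bounded by a constant times the TV of $\x$ on one cube or on two adjacent cubes.

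Stack $\mathbf H$ and $\Ps_1\mathbf G$ to form a tight frame $\Ps_2$. Since $\mathbf G\mathbf G^T=\mathbf I$, the rows of $\Ps_1$ keep their norms, and \eqref{eq:sandwich} holds for $\Ps_2$. Discard zero rows. The $n-n'$ rows of $\mathbf H$ have norm one. By the choice of $m$, we can order the rows $\psi_i$ of $\Ps_2$ so that any two rows not in $\mathbf H$ are separated by at least $k_0$ rows of $\mathbf H$.

\emph{Step 3: equalising the norms.} Assign to the rows consecutive intervals of lengths $\lambda_i=\rho\|\psi_i\|_2^2$. They fill $[0,a]$. Cut $[0,a]$ at integers into blocks of lengths between $B$ and $2B$. A block of length $\ell$ overlaps at most
\[
(\ell/\rho+2)(1+1/k_0)+1
\]
intervals. Since $\rho\ge1+\varepsilon$, this is at most $\ell$ once the integer $B=B(\varepsilon)$ is large enough.

For a given block let $\mu_i$ be the lengths of the overlaps. Form the matrix with rows $\sqrt{\mu_i/\lambda_i}\,\psi_i$, padded with zero rows to have $\ell$ rows. Its squared Frobenius norm is $\ell/\rho$. Every real symmetric matrix is orthogonally similar to one with constant diagonal \cite{Horn}. We can therefore multiply on the left by an orthogonal matrix so that all $\ell$ rows have norm $\rho^{-1/2}$. Stacking the results over the blocks gives $\Omg\in\CN(a)$.

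The orthogonal matrices change $\ell_1$ norms by a factor of at most $\sqrt{2B}$. Hence $\|\Omg\x\|_1\asymp\sum_is_i|\ip{\psi_i}{\x}|$, where $s_i$ is the sum of $\sqrt{\mu_i/\lambda_i}$ over the blocks. The overlaps of the $i$th interval sum to $\lambda_i$, each is at most $2B$, and there are at most $\lambda_i/B+2$ of them. Thus
\[
\sqrt{\lambda_i/(2B)}\le s_i\le\sqrt{\lambda_i/B+2}\le\sqrt{3\rho}.
\]
It follows that $\sqrt\rho\,W_{\Ps_2}(\x)\lesssim\|\Omg\x\|_1\lesssim\sqrt\rho\,\|\Ps_2\x\|_1$, and \eqref{eq:sandwich} for $\Ps_2$ finishes the proof.
\end{IEEEproof}

\subsection{Optimality of the Construction}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For \eqref{eq:twosided}, apply Proposition~\ref{prop:convert} to the frame of Theorem~\ref{thm:upper} when $d=2$, and to the Haar basis, using \eqref{eq:haar}, when $d\ne2$.

For the lower bound, by \eqref{eq:Lminus} it suffices to find a non-constant $\x$ with $W_\Omg(\x)\gtrsim K_d(N)\TV(\x)$. When $d=2$, Theorem~\ref{thm:lower} provides one. In any dimension,
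\[
\|\P\x\|_2^2=\sum_i\ip{\omega_i}{\x}^2\le\|\P\x\|_2\,W_\Omg(\x),
\]
so $W_\Omg(\x)\ge\|\P\x\|_2$. Take a step at $N/2$ when $d=1$, and the indicator of one grid point when $d\ge3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:learn}]
The upper bound follows from \eqref{eq:twosided}. The image of Theorem~\ref{thm:lower} takes finitely many values, with probabilities $p_j>0$. Choose $M\ge1/\min_jp_j$ and include the $j$th value $\lceil Mp_j\rceil\le2Mp_j$ times. The total TV is $\lesssim MN$, while $\|\Omg\X\|_1\gtrsim\sqrt\rho\,MNK_2(N)$ for every admissible $\Omg$.
\end{IEEEproof}

\section{Summary and Conclusion}\label{sec:concl}

We determined how closely the UNTF constraint allows an $\ell_1$ analysis penalty to follow total variation. For images, some loss is unavoidable, and its exact order is $(\log N)^{3/4}(\log\log N)^{1/2}$. Redundancy beyond $1+\varepsilon$ affects only the constant. Directionality does change the order, even though no smoothness of the edges is assumed.

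The results are asymptotic. The gain over Haar grows slowly and the constants have not been optimised, so we make no claim about small patches. We have also not decided whether an orthonormal basis can attain the same order.

\appendices

\section{A Lower Bound for All Tight Frames}\label{app:lower}

We bound $\E|\ip{\u}{\x}|$ from below for a single row $\u$, one scale at a time. Tightness is used only at the end. All constants in the appendices are absolute.

\subsection{The Random Edge}
Write points of the plane as $(t,z)$. Identify $\u\in\R^n$ with the function $u$ that equals $\u(p)$ on the square $p+[0,1)^2$ and vanishes outside $[0,N)^2$.

Let $\beta$ be the power of two with $J^{-1/2}/2<\beta\le J^{-1/2}$. For each dyadic interval $I\subset[0,N)$, including those shorter than one, let $\Lambda_I(t)=\operatorname{dist}(t,\R\setminus I)$. With independent uniform signs $\sigma_I$, define the random Takagi function
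\[
B(t)=\beta\sum_I\sigma_I\Lambda_I(t),\qquad |B|\le\beta N .
\]
Write $\bar s=1+|s|$. Independently of the signs, draw $s\in\R$ with density $\bar s^{-3}$. Given $s$, draw $b$ and $y$ independently and uniformly from $[-2\bar s,2\bar s]$ and $[-4\bar sN,4\bar sN]$. Put
\[
g(t)=y+bt+sB(t),
\]
and let $\x(p)$ be the area of the part of pixel $p$ below the graph of $g$. The random amplitude $s$ will allow an exact linearisation in $B$. We make the image binary in the last step.

\begin{lem}\label{lem:tv}
$\E\TV(\x)\lesssim N$.
\end{lem}
\begin{IEEEproof}
Each column is monotone with values in $[0,1]$, so the vertical differences contribute at most $N$. The horizontal ones contribute at most $\int_0^{N-1}|g(t+1)-g(t)|\,dt$. For each length $h$, at most two intervals contribute to $B(t+1)-B(t)$, each by at most $\beta\min(1,h)$. Hence $\E|B(t+1)-B(t)|^2\lesssim\beta^2J\le1$. Since $\E\bar s=2$, we get $\E|g(t+1)-g(t)|\lesssim1$.
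\end{IEEEproof}

\subsection{The Estimate at One Scale}
Fix a non-zero real even Schwartz function $\eta$ on $\R$ with $\hat\eta$ supported in $1/2\le|\lambda|\le1$. Fix $r\in\{1,2,4,\dots,\beta N\}$ and put $R=r/\beta$. Let $v$ be the convolution of $u$, in the variable $z$, with $\eta_r=r^{-1}\eta(\cdot/r)$. Below, $Q$ ranges over the dyadic intervals of length $R$ in $[0,N)$. Define
\[
S_Q(y,b)=\Big(\sum_{I\subset Q}\Big(\int v(t,y+bt)\Lambda_I(t)\,dt\Big)^2\Big)^{1/2},
\qquad
\Gamma_Q=\int_{-1}^1\!\int_\R S_Q(y,b)\,dy\,db .
\]

\begin{lem}\label{lem:linear}
$\E|\ip{\u}{\x}|\gtrsim(\beta/N)\big(\sum_Q\Gamma_Q^2\big)^{1/2}$.
\end{lem}
\begin{IEEEproof}
Write $B=B_0+\sum_QB_Q$, where $B_Q$ contains the terms with $I\subset Q$. Then $|B_Q|\le\beta R=r$. On $Q$, the function $B_0$ is affine, say $B_0(t)=y_Q+b_Qt$, and $\E b_Q^2\le\beta^2J\le1$. With an oriented inner integral, set
\[
\Delta_Q(y,b,s)=\int_Q\int_{-sB_Q(t)}^{sB_Q(t)}u(t,y+bt+z)\,dz\,dt,
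\qquad Z_Q=\Delta_Q(y+sy_Q,\,b+sb_Q,\,s).
\]

Multiplying each $B_Q$ by a further independent sign $\sigma'_Q$ does not change the law of $\x$. It turns $\ip{\u}{\x}$ into $\frac12\sum_Q\sigma'_QZ_Q$ plus a term that does not involve these signs. Symmetry, Khintchine's inequality and Jensen's inequality give
\begin{equation}\label{eq:decouple}
\E|\ip{\u}{\x}|\gtrsim\E\Big(\sum_QZ_Q^2\Big)^{1/2}\ge\Big(\sum_Q(\E|Z_Q|)^2\Big)^{1/2}.
\end{equation}

The quantity $Z_Q$ integrates $u$ between two graphs that stay within $3\bar sN$ of height $y$. It therefore vanishes for $|y|>4\bar sN$, and the integral over $y$ in $\E|Z_Q|$ may be extended to $\R$. With probability at least $3/4$ we have $|b_Q|\le2$, and then the range of $b+sb_Q$ contains $[-1,1]$. As $B_0$ is independent of $B_Q$ and $s$,
\begin{equation}\label{eq:ZQ}
\E|Z_Q|\gtrsim\frac1N\int_{-1}^1\E\int_\R\bar s^{-5}\,\|\Delta_Q(\cdot,b,s)\|_{L^1(\R)}\,ds\,db ,
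\end{equation}
where the remaining expectation is over $B_Q$.

Let $\hat u(t,\lambda)$ be the Fourier transform of $u$ in $z$. The Fourier transform of $\Delta_Q$ in $y$ is
\[
\int_Q\hat u(t,\lambda)\,e^{\mathrm i\lambda bt}\,\frac{2\sin(s\lambda B_Q(t))}{\lambda}\,dt .
\]
Choose a Schwartz function $m$ with $\int2m(s)\sin(s\tau)\,ds=\tau$ for $|\tau|\le1$. It is obtained by Fourier inversion of an odd, smooth, compactly supported extension of $\tau$. On the support of $\hat\eta_r$ we have $|\lambda B_Q(t)|\le1$. Comparing Fourier transforms gives the identity
\[
\int_Qv(t,y+bt)B_Q(t)\,dt=\int_\R m(s)\,\big(\eta_r*\Delta_Q(\cdot,b,s)\big)(y)\,ds .
\]
Since $|m(s)|\lesssim\bar s^{-5}$ and $\|\eta_r\|_1\lesssim1$, the $L^1(dy)$ norm of the left side is at most a constant times the $s$-integral in \eqref{eq:ZQ}. By Khintchine's inequality, the expected modulus of the left side is $\gtrsim\beta S_Q(y,b)$. Thus $\E|Z_Q|\gtrsim\beta\Gamma_Q/N$, and \eqref{eq:decouple} applies.
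\end{IEEEproof}

Let $t_Q$ be the left endpoint of $Q$ and $\varphi_Q(t)=\sin(\pi(t-t_Q)/R)$. We measure the content of $u$ along lines of slope $b$ by
\[
V_{Q,b}(y)=\int_Q\varphi_Q(t)\,v(t,y+bt)\,dt,\qquad\mu_Q(b)=\|V_{Q,b}\|_{L^2(\R)} .
\]
The next lemma is the source of the factor $(\log\log N)^{1/2}$. Content at one slope also incurs a cost at every other slope.

\begin{lem}\label{lem:slopes}
$\Gamma_Q^2\gtrsim r^3\beta^{-1}\log(1/\beta)\int_{-1}^1\mu_Q(b)^2\,db$.
\end{lem}
\begin{IEEEproof}
Let $\zeta$ be smooth on the closure of $Q$ and zero at its endpoints. Dyadic linear interpolation gives the uniformly convergent expansion $\zeta=\sum_{I\subset Q}c_I\Lambda_I$, where
\[
c_I=|I|^{-1}\int\zeta'\Lambda_I'=-|I|^{-1}\int\zeta''\Lambda_I .
\]
By the Cauchy--Schwarz inequality, $\sum_{|I|=h}c_I^2\le\min(h^{-1}\|\zeta'\|_2^2,\,h\|\zeta''\|_2^2)$. Summing over dyadic $h$ gives $\sum_Ic_I^2\lesssim\|\zeta'\|_2\|\zeta''\|_2$. Consequently
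\begin{equation}\label{eq:dual}
\Big|\int_Qv(t,y+bt)\zeta(t)\,dt\Big|\lesssim S_Q(y,b)\,\big(\|\zeta'\|_2\|\zeta''\|_2\big)^{1/2}.
\end{equation}

Fix $b,b'\in[-1,1]$. Put $\delta=b-b'$, $\theta=|\delta|+\beta$, $V=V_{Q,b'}$ and $\mu=\mu_Q(b')$. A translation in $y$ for each $t$ gives
\begin{equation}\label{eq:shear}
\mu^2=\int_\R\int_Qv(t,y+bt)\,\zeta_y(t)\,dt\,dy,\qquad\zeta_y(t)=\varphi_Q(t)V(y+\delta t).
\end{equation}
The spectrum of $V$ lies in $[-1/r,1/r]$, so $\|V^{(j)}\|_2\le r^{-j}\mu$ and $\|V^{(j)}\|_\infty\le r^{-j-1/2}\mu$. These two bounds imply
\[
\int_Q|V^{(j)}(y+\delta t)|^2dt\le r^{-2j}\mu^2\min(|\delta|^{-1},\beta^{-1})\le2r^{-2j}\mu^2/\theta .
\]
Also $|\varphi_Q^{(j)}|\le(\pi\beta/r)^j$. By Leibniz' rule, $\|\zeta_y^{(j)}\|_{L^2(Q)}\lesssim(\theta/r)^j\theta^{-1/2}\mu$ for $j=1,2$, uniformly in $y$. Inserting \eqref{eq:dual} into \eqref{eq:shear} now yields
\[
\int_\R S_Q(y,b)\,dy\gtrsim\frac{r^{3/2}\mu_Q(b')}{|b-b'|+\beta}.
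\]
Integrate over $b\in[-1,1]$, first with $b'=b$ and then with $b'$ fixed. We obtain
\[
\Gamma_Q\gtrsim r^{3/2}\beta^{-1}\int_{-1}^1\mu_Q(b)\,db,
\qquad
\Gamma_Q\gtrsim r^{3/2}\log(1/\beta)\sup_{|b'|\le1}\mu_Q(b').
\]
The product of these inequalities proves the lemma.
\end{IEEEproof}

\subsection{Summation over Rows and Scales}
Define the positive semidefinite quadratic form
\[
q_r(\u)=r^{-1}\sum_Q\int_{-1}^1\mu_Q(b)^2\,db .
\]

\begin{lem}\label{lem:trace}
We have $q_r(\u)\lesssim\|\u\|_2^2$. Every tight frame satisfies $\sum_iq_r(\psi_i)\gtrsim N^2/r^2$.
\end{lem}
\begin{IEEEproof}
The Fourier transform of $V_{Q,b}$ is
\[
\hat V_{Q,b}(\lambda)=\hat\eta(r\lambda)\int_Q\varphi_Q(t)\hat u(t,\lambda)e^{\mathrm i\lambda bt}dt .
\]
It vanishes unless $|\lambda|\ge1/(2r)$. Plancherel's theorem in $b$ gives $\int_\R|\hat V_{Q,b}(\lambda)|^2db\lesssim r\int_Q|\hat u(t,\lambda)|^2dt$. Integrating in $\lambda$ and summing over $Q$ proves the first claim.

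Now let $\u$ be the indicator of a pixel lying over the middle half of some $Q$. There $\varphi_Q\ge1/\sqrt2$. For $|b|\le1$ and $|\lambda|\le1$, the phase $\lambda(bt-z)$ differs by at most one from its value at the centre of the pixel. Hence $|\hat V_{Q,b}(\lambda)|\gtrsim|\hat\eta(r\lambda)|$, and so $q_r(\u)\gtrsim r^{-2}$. Half of the pixels are of this kind, so the trace of $q_r$ is $\gtrsim N^2/r^2$.

Since $\Ps^T\Ps=\P$, the sum $\sum_iq_r(\psi_i)$ equals this trace minus the value of $q_r$ at the unit constant vector. That value is $O(1)$ by the first claim. It is negligible because $N/r\ge1/\beta\ge\sqrt J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=(\beta\log(1/\beta))^{1/2}$ and $F(\u)=N\gamma^{-1}\E|\ip{\u}{\x}|$. Lemmas~\ref{lem:linear} and~\ref{lem:slopes} give $r^4q_r(\u)\lesssim F(\u)^2$. With the first part of Lemma~\ref{lem:trace}, and summing two geometric series,
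\[
\sum_rr^2q_r(\u)\lesssim\sum_r\min\big(r^2\|\u\|_2^2,\ r^{-2}F(\u)^2\big)\lesssim\|\u\|_2F(\u).
\]
Sum this over the rows of $\Ps$. There are at least $J/2$ scales, so the second part of Lemma~\ref{lem:trace} gives $JN^2\lesssim N\gamma^{-1}\E W_\Ps(\x)$. That is,
\[
\E W_\Ps(\x)\gtrsim NJ\gamma\asymp NJ^{3/4}(\log J)^{1/2}.
\]
Finally, replace $\x$ by the indicator of $\{\x>\tau\}$, with $\tau$ independent and uniform on $[0,1]$. Averaging over $\tau$ returns $\x$ and preserves TV, so Lemma~\ref{lem:tv} still holds. Since $W_\Ps$ is convex, $\E W_\Ps$ does not decrease. The columns remain monotone.
\end{IEEEproof}

\section{An Upper Bound for the Directional Frame}\label{app:upper}

Let $\Ps$ be the frame of Section~\ref{sec:frame}. Let $\phi_{r,k}$ be the Schwartz function on $\R^2$ with Fourier transform $w_{r,k}$. For $f\in L^1(\R^2)$ put
\[
\|f\|_{(r)}=\sum_{k=0}^{A-1}\|\phi_{r,k}*f\|_{L^1}.
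\]
We estimate these seminorms for polygons and triangles, then for closed lattice paths, and finally return to images. For a closed polygon $\gamma$, possibly self-intersecting, $f_\gamma$ denotes its winding number function.

\subsection{Polygons and Triangles}
Call $k$ \emph{transversal} to a vector $v\ne0$ if $|v\cdot\nu_k|\ge8|v|/A$. All but $O(1)$ indices are transversal. The directions are equally spaced, so comparison with $\sum_{j\le A}1/j$ and $\sum_{j\le A}\min(1,(rA/(j|v|))^2)$ gives, for sums over transversal $k$,
\begin{equation}\label{eq:count}
\sum_k\frac{|v|}{|v\cdot\nu_k|}\lesssim A\log A,
\qquad
\sum_k\min\Big(1,\frac{r^2}{|v\cdot\nu_k|^2}\Big)\lesssim A\min\Big(1,\frac r{|v|}\Big).
\end{equation}

\begin{lem}\label{lem:mult}
Multiply $w_{r,k}(\xi)$ by at most three factors, each of the form
\[
r\xi_1,\qquad r\xi_2,\qquad\frac1{r\,\xi\cdot\nu_k},\qquad\text{or}\qquad\frac{v\cdot\nu_k}{r\,v\cdot\xi}\ \text{ with $k$ transversal to $v$}.
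\]
The inverse Fourier transform of the product has $L^1$ norm $O(1)$.
\end{lem}
\begin{IEEEproof}
This norm is invariant under invertible linear changes of the frequency variable. Use the coordinates $\eta_1=r\,\xi\cdot\nu_k$ and $\eta_2=rA\,\xi\cdot e_k$. On the support, $1/12\le|\eta_1|\le1/2$ and $|\eta_2|\le A\tan(\pi/A)|\eta_1|\le4|\eta_1|$. We have
\[
r|\xi|=(\eta_1^2+\eta_2^2/A^2)^{1/2},\qquad A\alpha_k=\big|A\arctan(\eta_2/(A\eta_1))\big| .
\]
As $\chi$ is even, each derivative of the window in $\eta$ is bounded uniformly in $r,k,A$. The same holds on the support for the first three factors. The fourth is $(\eta_1+\vartheta\eta_2)^{-1}$ with $\vartheta=(v\cdot e_k)/(A\,v\cdot\nu_k)$. Here $|\vartheta|\le1/8$, so the denominator has modulus at least $|\eta_1|/2$. The product thus has uniformly bounded support and derivatives, which proves the claim.
\end{IEEEproof}

We write $\partial_v=v\cdot\nabla$, without normalising $v$.

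\begin{lem}\label{lem:polygon}
If $\gamma$ is a closed polygon with $m$ edges, each of length at most $H$, then $\|f_\gamma\|_{(r)}\lesssim m\,(rH+r^2A\log A)$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:mult}, $\phi_{r,k}=\partial_{\nu_k}\Phi$ with $\|\Phi\|_1\lesssim r$. By Green's formula, $\phi_{r,k}*f_\gamma$ is, up to sign, the sum over the edges $[z_0,z_0+v]$ of
\[
(v\cdot e_k)\int_0^1\Phi(\cdot-z_0-sv)\,ds .
\]
Each term has $L^1$ norm $\lesssim r|v|$. If $k$ is transversal to $v$, then $\Phi=\partial_v\Phi_1$ with $\|\Phi_1\|_1\lesssim r^2/|v\cdot\nu_k|$. The integral is then a difference of two translates of $\Phi_1$, and the term has norm $\lesssim r^2|v|/|v\cdot\nu_k|$. Use the first bound for the $O(1)$ other indices, and sum the second with \eqref{eq:count}.
\end{IEEEproof}

\begin{lem}\label{lem:triangle}
The triangle $T$ with vertices $z_0$, $z_0+v$ and $z_0+v/2+m$ satisfies
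\[
\|1_T\|_{(r)}\lesssim\big(|v|+A\min(|v|,r)\big)|m|+A|m|^2 .
\]
\end{lem}
\begin{IEEEproof}
We may assume that $z_0=0$ and that $T$ is non-degenerate. With $\phi=\phi_{r,k}$,
\[
(\phi*1_T)(z)=|\det(v,m)|\int_0^1\!\int_{\tau/2}^{1-\tau/2}\phi(z-sv-\tau m)\,ds\,d\tau .
\]
For every $k$ the double integral has $L^1$ norm $O(1)$. For transversal $k$, Lemma~\ref{lem:mult} gives $\phi=\partial_v^2\Phi$ with
\[
\|\Phi\|_1+r\|\nabla\Phi\|_1\lesssim r^2/|v\cdot\nu_k|^2 .
\]
Put $m_\pm=m\pm v/2$. The inner integral equals $\partial_v\Phi(z-\tau m_+)-\partial_v\Phi(z-v-\tau m_-)$. In these two terms write $\partial_v=\pm2(\partial_{m_\pm}-\partial_m)$, respectively. The $\partial_{m_\pm}$ parts integrate in $\tau$ to differences of translates of $\Phi$. The double integral therefore has norm
\[
\lesssim\|\Phi\|_1+|m|\|\nabla\Phi\|_1\lesssim(1+|m|/r)\,r^2/|v\cdot\nu_k|^2 .
\]
Taking the better of the two bounds and using \eqref{eq:count},
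\[
\|1_T\|_{(r)}\lesssim|v||m|\Big(1+(1+|m|/r)\,A\min(1,r/|v|)\Big),
\]
which implies the claim.
\end{IEEEproof}

\subsection{Curves and Images}

\begin{lem}\label{lem:curve}
Let $\gamma$ be a closed path of length $\ell$ along the edges of $\Z^2$. Then
\[
\sum_{r=1,2,4,\dots,N/A}\frac{\|f_\gamma\|_{(r)}}{r\sqrt A}\lesssim K_2(N)\,\ell .
\]
\end{lem}
\begin{IEEEproof}
Parametrise $\gamma$ by arclength, starting at a lattice point, and put $\gamma(t)=\gamma(0)$ for $t\ge\ell$. For dyadic $h\ge1$, let $\gamma_h$ be the closed polygon through $\gamma(0),\gamma(h),\gamma(2h),\dots$. Then $\gamma_1=\gamma$. The polygon $\gamma_h$ has at most $2\ell/h$ non-zero edges, each of length at most $h$; it has none if $h\ge\ell$.

For a dyadic interval $I=[t,t+h)\subset[0,\infty)$ with $h\ge2$, put
\[
m_I=\gamma(t+h/2)-\tfrac12\big(\gamma(t)+\gamma(t+h)\big).
\]
The difference $f_{\gamma_{h/2}}-f_{\gamma_h}$ is a sum of signed indicators of triangles, one for each $I$ of length $h$. In the notation of Lemma~\ref{lem:triangle} they have $|v|\le h$ and $m=m_I$. Define
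\[
M_h=\sum_{|I|=h}|m_I|,\qquad E_h=h^{-1}\sum_{|I|=h}|m_I|^2 .
\]
The vectors $2m_I/\sqrt{|I|}$ are Haar coefficients of $\gamma'$, so Bessel's inequality gives $\sum_hE_h\le\ell$. At most $3\ell/h$ of the $m_I$ with $|I|=h$ are non-zero, since all vanish when $h\ge2\ell$. Hence $M_h\le(3\ell E_h)^{1/2}$, and the sum of $M_h$ over any $2J$ scales is $\lesssim\ell\sqrt J$.

For each $r$, let $H_r$ be the power of two in $[rA\log A,\,2rA\log A)$. Write $f_\gamma$ as $f_{\gamma_{H_r}}$ plus the signed triangles with $h\le H_r$. Lemmas~\ref{lem:polygon} and~\ref{lem:triangle} give
\[
\frac{\|f_\gamma\|_{(r)}}r\lesssim\ell+\sum_{2\le h\le H_r}\Big[\Big(\frac hr+A\min\Big(\frac hr,1\Big)\Big)M_h+A\,\frac hr\,E_h\Big].
\]
At most $2J$ values of $h$ occur in total. For fixed $h$, only scales $r\ge h/(2A\log A)$ contribute. Over these, $\sum_rh/r\lesssim A\log A$ and $\sum_r\min(h/r,1)\lesssim\log A$. Therefore
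\[
\sum_r\frac{\|f_\gamma\|_{(r)}}{r\sqrt A}\lesssim\ell\Big(\frac J{\sqrt A}+\sqrt{AJ}\,\log A+A^{3/2}\log A\Big).
\]
For $A\asymp\sqrt J/\log J$, each of the three terms is $\lesssim J^{3/4}(\log J)^{1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:tight}, only the $\ell_1$ estimate remains. Up to a constant image, $\x$ is the integral over $\tau\in[\min\x,\max\x]$ of the indicators of $\{\x>\tau\}$, and $\TV(\x)$ is the integral of their TVs. Since $\Ps$ annihilates constants, it suffices to treat binary $\x$, and we may replace $\x$ by $1-\x$.

\emph{The boundary.} Let $f$ be the indicator in $\R^2$ of the union of the pixels where $\x=1$. Let $\ell$ be its perimeter, including the part on the border of the image. We can arrange that $\ell\le5\TV(\x)$. This is clear if $\TV(\x)\ge N$. Otherwise there are a constant row and a constant column. All constant rows and columns then share one value, which we may take to be zero. There are at most $\TV(\x)$ other rows and columns, and each adds at most two border edges.

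The oriented boundary splits into closed lattice paths of total length $\ell$, and $f$ is almost everywhere the sum of their winding number functions. Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:fbound}
\sum_r\frac{\|f\|_{(r)}}{r\sqrt A}\lesssim K_2(N)\,\ell .
\end{equation}

\emph{The directional rows.} Fix $r,k$ and let $F=\sum_p\x(p)\phi_{r,k}(\cdot-p)$. By Poisson summation, $T_{w_{r,k}}\x$ is the $N\Z^2$-periodisation of $F$. The entries with index $(r,k)$ therefore have $\ell_1$ norm at most $r\sqrt A\sum_{p\in\mathcal L_{r,k}}|F(p)|$.

Let $G$ be the matrix with columns $g_1,g_2$ from Lemma~\ref{lem:tight}. The spectrum of $F\circ G$ lies in $[-5/2,5/2]^2$, so $F\circ G=(F\circ G)*\Theta$ for a fixed Schwartz function $\Theta$. Since $\sup_z\sum_{j\in\Z^2}|\Theta(j-z)|<\infty$,
\[
\sum_{p\in\mathcal L_{r,k}}|F(p)|\lesssim\|F\circ G\|_1=\frac{\|F\|_1}{r^2A}.
\]
Next, $\hat f$ is $\hat\x$ times the Fourier transform of the unit square, which does not vanish for $|\xi|\le1$. Hence $F$ is the convolution of $\phi_{r,k}*f$ with another fixed Schwartz function, and $\|F\|_1\lesssim\|\phi_{r,k}*f\|_1$. By \eqref{eq:fbound}, the directional rows contribute $\lesssim K_2(N)\ell$ in total.

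\emph{The remaining rows.} The window $w_{\rm hi}$ on $[-\pi,\pi)^2$ has a smooth periodic extension and vanishes at zero. Its kernel on $\Z^2$ thus has sum zero and a bounded first absolute moment. A translation by $q$ changes the zero extension of $\x$ by at most $\|q\|_1\ell$ in $\ell_1$. Periodising gives $\|T_{w_{\rm hi}}\x\|_1\lesssim\ell$. Finally, the $O(A^2)$ low-frequency rows contribute $\lesssim A\|\x\|_2\le A\ell$, because the support of $\x$ meets at most $\ell$ rows and $\ell$ columns. As $A\lesssim K_2(N)$, the theorem follows.
\end{IEEEproof}

\end{document}
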